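\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}
\title[Maximum moments under Schatten norm constraints]{Maximum moments of sums of independent random matrices under Schatten norm constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
For integer $p$, scalar Bernoulli matrices maximize the $p$th trace moment of a sum of independent positive semidefinite random matrices even when only Schatten $p$-norms of the summands and of their expectations are constrained. We also show that the exact Rosenthal bound for random matrices equals the scalar one in two cases: for positive semidefinite summands when $p\geq 3$ is an integer or $3<p<4$, and for centered summands when $p\geq 4$ is even.
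\end{abstract}
\maketitle

\section{Main results}
Throughout, $\tr$ is the \emph{normalized} trace, $\|A\|_{p}=(\tr|A|^{p})^{1/p}$, $\|A\|$ is the operator norm, and $\Pi_{\lambda}$ is a Poisson random variable with mean $\lambda$.

\begin{theorem}\label{bernoulli}
Fix positive integers $p,n,N$ and numbers $L_{k}>0$, $\alpha_{k}\in[0,1]$ for $1\leq k\leq N$. Suppose that $X_{1},\ldots,X_{N}$ are independent, positive semidefinite $n\times n$ random matrices with
\[\|\E X_{k}\|_{p}\leq\alpha_{k}L_{k}\quad\text{and}\quad\E\tr X_{k}^{p}\leq\alpha_{k}L_{k}^{p}.\]
Then
\[\E\tr\left(\sum_{k=1}^{N}X_{k}\right)^{p}\leq\E\left(\sum_{k=1}^{N}f_{k}\right)^{p},\]
where the $f_{k}$ are independent and $\mathbb{P}(f_{k}=L_{k})=\alpha_{k}=1-\mathbb{P}(f_{k}=0)$. The choice $X_{k}=f_{k}I$ gives equality.
\end{theorem}

Boedihardjo \cite{Boedihardjo} obtained this conclusion under the assumptions $\|X_{k}\|\leq L_{k}$ and $\|\E X_{k}\|=\alpha_{k}L_{k}$, which imply ours. In Theorem \ref{bernoulli} the matrices may be unbounded. One can then ask whether scalars remain extremal when the constraints are imposed only on sums over $k$, as in Rosenthal's inequality.

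\begin{theorem}\label{positive}
Let $p\geq 3$ be an integer, or let $3<p<4$. Let $\lambda,L>0$. If $X_{1},\ldots,X_{N}$ are independent, positive semidefinite $n\times n$ random matrices with
\[\left\|\sum_{k}\E X_{k}\right\|_{p}\leq\lambda L\quad\text{and}\quad\sum_{k}\E\tr X_{k}^{p}\leq\lambda L^{p},\]
then $\E\tr(\sum_{k}X_{k})^{p}\leq L^{p}\,\E\Pi_{\lambda}^{p}$. For each $n$, this bound is the supremum over all $N$ and all such families.
\end{theorem}

\begin{theorem}\label{centered}
Let $p\geq 4$ be an even integer and let $\lambda,L>0$. If $X_{1},\ldots,X_{N}$ are independent Hermitian $n\times n$ random matrices with $\E X_{k}=0$,
\[\left\|\sum_{k}\E X_{k}^{2}\right\|_{p/2}\leq\lambda L^{2}\quad\text{and}\quad\sum_{k}\E\tr X_{k}^{p}\leq\lambda L^{p},\]
then $\E\tr(\sum_{k}X_{k})^{p}\leq L^{p}\,\E(\Pi_{\lambda}-\lambda)^{p}$. For each $n$, this bound is the supremum over all $N$ and all such families.
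\end{theorem}

Take $\lambda=1$. For $p$ and $X_{k}$ as in Theorem \ref{positive}, the best constant in
\[\E\Big\|\sum_{k}X_{k}\Big\|_{p}^{p}\leq C_{p}\max\Big\{\Big\|\sum_{k}\E X_{k}\Big\|_{p}^{p},\ \sum_{k}\E\|X_{k}\|_{p}^{p}\Big\}\]
is $C_{p}=\E\Pi_{1}^{p}$, which is the Bell number when $p$ is an integer. For independent centered square matrices, not necessarily Hermitian, apply Theorem \ref{centered} to $\left(\begin{smallmatrix}0&X_{k}\\X_{k}^{*}&0\end{smallmatrix}\right)$. It shows that for even $p\geq 4$, the best constant in
\begin{equation}\label{JX}
\E\Big\|\sum_{k}X_{k}\Big\|_{p}^{p}\leq D_{p}\max\Big\{\Big\|\sum_{k}\E X_{k}^{*}X_{k}\Big\|_{p/2}^{p/2},\Big\|\sum_{k}\E X_{k}X_{k}^{*}\Big\|_{p/2}^{p/2},\sum_{k}\E\|X_{k}\|_{p}^{p}\Big\}
\end{equation}
is $D_{p}=\E(\Pi_{1}-1)^{p}$, the number of partitions of $p$ points without singletons.

For $n=1$ these bounds are known. Johnson, Schechtman and Zinn \cite{JSZ} found that the $p$th roots of the constants have order $p/\log p$. The exact values are in \cite{IS1,Schechtman} for nonnegative variables and in \cite{BU,IS2} for centered variables and even $p$. Pinelis \cite{Pinelis} treats centered variables for real $p\geq 5$.

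For matrices, (\ref{JX}) is a case of the noncommutative Rosenthal inequality of Junge and Xu \cite[Theorem 2.1]{JungeXu}, who obtained $D_{p}^{1/p}=O(p)$. Further estimates appear in \cite{JungeZeng,Tropp26}, and the constants for martingales are studied in \cite{JOWZ}. The closest exact result that we know is Buchholz's constant in the noncommutative Khintchine inequality for even $p$ \cite{Buchholz}.

Some restriction on $p$ is needed in Theorem \ref{positive}. If $N=n$ and the $X_{k}$ are uniformly distributed projections of rank one, then the hypotheses hold with $\lambda=L=1$. As $n\to\infty$, the spectral distribution of the sum tends to the Marchenko--Pastur law. Its moment of order $5/2$ is $3.10\ldots$, whereas $\E\Pi_{1}^{5/2}=3.08\ldots$. We do not know whether Theorem \ref{positive} holds for noninteger $p>4$.

The proofs have two main steps. The first is a H\"older inequality for words in independent matrices (Lemma \ref{word}). Estimating each word by row and column norms follows \cite{Buchholz}, and complex interpolation of such traces is used in \cite{BBvH}. Here the interpolation weights are the stationary distribution of a Markov chain.

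The second step replaces the sum by a compound Poisson matrix (Lemma \ref{reduction}). For scalars this is a classical device \cite{Utev}. Its proof uses the positivity of mixed differences, which can fail for trace functions. We instead enlarge the dimension and pass through a free compound Poisson element. Our test functions $(x-t)_{+}^{3}$ also govern the comparison of free and classical convolution in \cite{Heinavaara}.

\section{Proof of the main results}
We use three known results. In the first two, $\tau$ is a faithful normal tracial state on a von Neumann algebra, and $\mu_{1}$ is the Marchenko--Pastur law on $[0,4]$, all of whose free cumulants equal $1$.

\begin{lemma}[Special cases of \cite{NS}, Theorem 14.4]\label{free}
Suppose that $\{a_{1},\ldots,a_{m}\}$ is free from $\{b_{1},\ldots,b_{m}\}$.

\emph{(i)} If $m\leq 3$ and $\tau(a_{j})=0$ for all $j$, then
\[\tau(a_{1}b_{1}\cdots a_{m}b_{m})=\tau(a_{1}\cdots a_{m})\tau(b_{1})\cdots\tau(b_{m}).\]

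\emph{(ii)} If $a_{1}=\cdots=a_{m}=h$ has law $\mu_{1}$, then
\[\tau(hb_{1}\cdots hb_{m})=\sum_{\sigma}\prod_{B\in\sigma}\tau\Big(\prod_{j\in B}b_{j}\Big),\]
where $\sigma$ runs over the noncrossing partitions of $\{1,\ldots,m\}$.
\end{lemma}

\begin{lemma}[Fuss--Catalan laws, \cite{BBCC}]\label{fuss}
The law $\mu_{1}$ belongs to a family $(\mu_{s})_{s>0}$ of probability measures of mean $1$ such that $\mu_{s}\boxtimes\mu_{t}=\mu_{s+t}$ and $\mu_{s}$ is supported in $[0,(1+s)^{1+s}s^{-s}]$. Here $\boxtimes$ is free multiplicative convolution.
\end{lemma}

\begin{lemma}[Consequence of Lieb's concavity theorem, \cite{Tropp12}, Lemma 3.4]\label{lieb}
If $Z_{1},\ldots,Z_{m}$ are independent, positive semidefinite random matrices and $s>0$, then
\[\E\tr e^{-s(Z_{1}+\cdots+Z_{m})}\leq\tr\exp\Big(\sum_{j}\log\E e^{-sZ_{j}}\Big).\]
\end{lemma}

The next two lemmas concern a single word.

\begin{lemma}\label{rowcolumn}
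Let $X_{1},\ldots,X_{r}$ be independent. Consider a product $T_{1}\cdots T_{m}$ of bounded random matrices in which each factor is either a deterministic contraction, or is assigned to one index $k$ and is a function of $X_{k}$. Suppose that at least two factors are assigned to each $k$, that the leftmost satisfies $\|\E TT^{*}\|\leq\alpha_{k}$, that the rightmost satisfies $\|\E T^{*}T\|\leq\alpha_{k}$, and that the others are contractions. Then $\|\E T_{1}\cdots T_{m}\|\leq\alpha_{1}\cdots\alpha_{r}$.
\end{lemma}
\begin{proof}
Apply the factors from right to left to a fixed unit vector. Immediately after the leftmost factor assigned to $k$, take the expectation $\E_{k}$ over $X_{k}$. We follow $\E\|\xi\|^{2}$, where $\xi$ is the current vector.

A contraction does not increase this quantity. At the rightmost factor assigned to $k$, the vector $\xi$ is independent of $X_{k}$, so $\E\|T\xi\|^{2}\leq\alpha_{k}\E\|\xi\|^{2}$. At the leftmost one, every unit vector $\eta$ satisfies
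\[|\langle\E_{k}T\xi,\eta\rangle|^{2}\leq\E_{k}\|\xi\|^{2}\,\E_{k}\|T^{*}\eta\|^{2}\leq\alpha_{k}\E_{k}\|\xi\|^{2},\]
so $\E\|\E_{k}T\xi\|^{2}\leq\alpha_{k}\E\|\xi\|^{2}$.
\end{proof}

\begin{lemma}\label{word}
Let $q\in\{1,2\}$ and let $p>q$ be an integer. Let $X_{1},\ldots,X_{r}$ be independent Hermitian random matrices with
\begin{equation}\label{wordhyp}
\big\|\E|X_{k}|^{q}\big\|_{p/q}\leq\alpha_{k}L_{k}^{q},\qquad\E\tr|X_{k}|^{p}\leq\alpha_{k}L_{k}^{p},
\end{equation}
where $\alpha_{k}\geq 0$ and $L_{k}>0$. If $\sigma:\{1,\ldots,p\}\to\{1,\ldots,r\}$ takes each value $k$ exactly $b_{k}\geq q$ times, then
\[|\E\tr X_{\sigma(1)}\cdots X_{\sigma(p)}|\leq\prod_{k=1}^{r}\alpha_{k}L_{k}^{b_{k}}.\]
\end{lemma}
\begin{proof}
Let $A_{k}$ and $B_{k}$ be the left sides in (\ref{wordhyp}). It suffices to prove the bound
\[\prod_{k}A_{k}^{\frac{p-b_{k}}{p-q}}B_{k}^{\frac{b_{k}-q}{p-q}}.\]
By continuity in $L^{p}$, we may assume that each $X_{k}$ takes finitely many values, all invertible. Choose $\alpha_{k},L_{k}$ so that both relations in (\ref{wordhyp}) are equalities, and rescale $X_{k}$ so that $L_{k}=1$. The required bound is now $\alpha=\prod_{k}\alpha_{k}$. The matrix $M_{k}=(\alpha_{k}^{-1}\E|X_{k}|^{q})^{1/q}$ is positive definite, and $\tr M_{k}^{p}=1$.

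For $z\in\mathbb{C}^{3p}$, put
\[T_{j}=M_{\sigma(j)}^{z_{3j-2}}\,X_{\sigma(j)}|X_{\sigma(j)}|^{z_{3j-1}}\,M_{\sigma(j)}^{z_{3j}},\qquad F(z)=\E\tr T_{1}\cdots T_{p}.\]
The function $F$ is entire, and it is bounded when $\operatorname{Re}z$ is bounded. By the three lines theorem, the set
\[K=\{x\in\mathbb{R}^{3p}:|F(z)|\leq\alpha\text{ whenever }\operatorname{Re}z=x\}\]
is convex. We must show that $0\in K$.

Choose a cyclic rotation of the word $T_{1}\cdots T_{p}$. Let $a_{j}=q/2$ if $j$ is the first occurrence of the letter $\sigma(j)$ in the rotated word, and let $a_{j}=0$ otherwise. Define $c_{j}$ in the same way using last occurrences. Define $y\in\mathbb{R}^{3p}$ by
\begin{equation}\label{y}
(y_{3j-2},y_{3j-1},y_{3j})=(a_{j},1-a_{j}-c_{j},c_{j}).
\end{equation}
The coordinates of $y$ add up to $p$. They are nonnegative, because no occurrence is both first and last when $q=2$.

When $\operatorname{Re}z=-y$ and $k=\sigma(j)$, we have
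\[T_{j}=M_{k}^{-a_{j}+is}\operatorname{sgn}(X_{k})|X_{k}|^{a_{j}+c_{j}+it}M_{k}^{-c_{j}+iu}\]
with $s,t,u$ real. If $b_{k}\geq 2$, then $\E T_{j}T_{j}^{*}=\alpha_{k}I$ at the first occurrence of $k$, $\E T_{j}^{*}T_{j}=\alpha_{k}I$ at the last, and $T_{j}$ is unitary at the others. If $b_{k}=1$, then $q=1$, and writing $|X_{k}|=|X_{k}|^{1/2}|X_{k}|^{1/2}$ splits $T_{j}$ into two factors with these two properties. By Lemma \ref{rowcolumn}, the expectation of the rotated word has operator norm at most $\alpha$.

For each $m\in\{1,\ldots,3p\}$ we now find a point $pe_{m}-y^{(m)}\in K$, where $e_{m}$ is the $m$th basis vector and $y^{(m)}$ has the form (\ref{y}).

If $m=3j-2$, use the rotation that starts with $T_{j}$. Adding $pe_{m}$ to $z$ multiplies the rotated word on the left by $M_{\sigma(j)}^{p}$. Hence $|F(z)|\leq\alpha\tr M_{\sigma(j)}^{p}=\alpha$ when $\operatorname{Re}z=pe_{m}-y^{(m)}$. If $m=3j$, use the rotation that ends with $T_{j}$ in the same way.

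If $m=3j-1$, use the rotation that starts with $T_{j}$, but reset $a_{l}=c_{l}=0$ at all occurrences $l$ of the letter $k=\sigma(j)$. When $\operatorname{Re}z=pe_{m}-y^{(m)}$, we have $\|T_{j}\|_{1}=\tr|X_{k}|^{p}$, and the other factors with letter $k$ are unitary. Condition on $X_{k}$ and apply Lemma \ref{rowcolumn} to the factors after $T_{j}$. This gives
\[|F(z)|\leq\E\tr|X_{k}|^{p}\prod_{l\neq k}\alpha_{l}=\alpha.\]

The vectors $y^{(m)}/p$ are the rows of a stochastic $3p\times 3p$ matrix. Let $\theta$ be a stationary distribution of this matrix. Then $\sum_{m}\theta_{m}(pe_{m}-y^{(m)})=0$, so $0\in K$.
\end{proof}

We turn to the second step. The trace $\tr\otimes\tau$ on $n\times n$ matrices over a von Neumann algebra is again denoted by $\tau$. Scalar matrices $Y$ and elements $g$ of the algebra are identified with $Y\otimes 1$ and $I\otimes g$, so they commute. We write $\overline{W}$ for the scalar matrix obtained by applying $\tau$ to each entry of $W$, and $x_{+}=\max(x,0)$.

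\begin{lemma}\label{step}
Let $g\geq 0$ be free from a von Neumann subalgebra $\mathcal{A}$, with $\tau(g^{2})=1$ and $g^{2}\leq 1+\varepsilon$, where $0\leq\varepsilon\leq 1$. Let $Y$ be a Hermitian scalar matrix, and let $W$ be a Hermitian matrix over $\mathcal{A}$ with $\overline{W}\geq 0$. Then $\overline{gWg}=\overline{W}$ and
\[\tau(Y+gWg)_{+}^{3}\geq\tau(Y+W)_{+}^{3}-5\varepsilon^{2}\|Y+W\|^{3}.\]
\end{lemma}
\begin{proof}
The first assertion holds because $\tau(gag)=\tau(a)$ for $a\in\mathcal{A}$. For a matrix $x$ over $\mathcal{A}$, let
\[\Gamma(x)=\overline{x}+g(x-\overline{x})g=gxg+(1-g^{2})\overline{x}.\]
Then
\begin{equation}\label{triple}
\tau(\Gamma(x_{1})\Gamma(x_{2})\Gamma(x_{3}))=\tau(x_{1}x_{2}x_{3}).
\end{equation}
Indeed, by linearity we may take each $x_{j}$ to be $B\otimes 1$, or $B\otimes a$ with $\tau(a)=0$. Then (\ref{triple}) is Lemma \ref{free}(i) with all $b_{j}=g^{2}$.

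Put $A=Y+W$, $A'=Y+gWg$, $\eta=\varepsilon\|A\|$ and $v=A_{+}+\eta$. The element
\[u=\Gamma(v)=gA_{+}g+(1-g^{2})\overline{A_{+}}+\eta\]
is positive, since $1-g^{2}\geq-\varepsilon$ and $0\leq\overline{A_{+}}\leq\|A\|$. By the inequalities of H\"older and Young,
\[3\tau(A'u^{2})\leq 3\tau(A'_{+}u^{2})\leq\tau(A'_{+})^{3}+2\tau(u^{3}).\]
We have $A'=\Gamma(A)+(g^{2}-1)\overline{W}$. Write $u=\overline{v}+gag$ with $a=v-\overline{v}$. Expanding $u^{2}$ and applying Lemma \ref{free}(i) to the entries, we get
\[\tau\big((g^{2}-1)\overline{W}u^{2}\big)=(\tau(g^{4})-1)\,\tau(\overline{W}a^{2})\geq 0.\]
Together with (\ref{triple}), this yields
\[\tau(A'_{+})^{3}\geq\tau(3\Gamma(A)u^{2}-2u^{3})=\tau(3Av^{2}-2v^{3}).\]
By functional calculus, $3Av^{2}-2v^{3}=A_{+}^{3}-3\eta^{2}|A|-2\eta^{3}$, which proves the lemma.
\end{proof}

Below, a bounded random matrix $X$ is viewed as a matrix over $L^{\infty}$ of the probability space, on which $\tau=\E$.

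\begin{lemma}\label{freepoisson}
Let $p\geq 3$ be real. Let $Y$ be a Hermitian matrix, and let $X$ be a bounded Hermitian random matrix with $\E X\geq 0$. If $h$ has law $\mu_{1}$ and is free from $L^{\infty}$, then
\[\E\tr(Y+X)_{+}^{p}\leq\tau(Y+h^{1/2}Xh^{1/2})_{+}^{p}.\]
If $\E X=0$, the same holds with $|\cdot|^{p}$ in place of $(\cdot)_{+}^{p}$.
\end{lemma}
\begin{proof}
For $p>3$, the function $x_{+}^{p}$ is a positive multiple of $\int_{0}^{\infty}(x-t)_{+}^{3}t^{p-4}\,dt$. Since $Y$ is arbitrary, we may assume that $p=3$.

Take $g_{1},\ldots,g_{m}\geq 0$ such that $L^{\infty},g_{1},\ldots,g_{m}$ are free and each $g_{j}^{2}$ has law $\mu_{1/m}$. By Lemma \ref{fuss}, $g_{j}^{2}\leq 1+\varepsilon_{m}$ with $\varepsilon_{m}=O(m^{-1}\log m)$. Let $G_{j}=g_{j}\cdots g_{1}$ and $G_{0}=1$. For $j\geq 1$ the law of $G_{j}^{*}G_{j}$ is $\mu_{j/m}$, so $\|G_{j}\|^{2}\leq 4$. For large $m$, apply Lemma \ref{step} successively with $W=G_{j-1}XG_{j-1}^{*}$ and $g=g_{j}$. At each stage $\overline{W}=\E X\geq 0$, so
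\[\tau(Y+G_{m}XG_{m}^{*})_{+}^{3}\geq\E\tr(Y+X)_{+}^{3}-5m\varepsilon_{m}^{2}(\|Y\|+4\|X\|)^{3}.\]
The element $G_{m}^{*}G_{m}$ has law $\mu_{1}$ and is free from $L^{\infty}$. By traciality, $Y+G_{m}XG_{m}^{*}$ therefore has the same moments, and hence the same law, as $Y+h^{1/2}Xh^{1/2}$. Letting $m\to\infty$ proves the first assertion. For the second, add the inequalities for $(Y,X)$ and $(-Y,-X)$.
\end{proof}

A \emph{compound Poisson matrix} with rate $t$ and jump $V$ is a sum $Z=V_{1}+\cdots+V_{\Pi_{t}}$, where the $V_{j}$ are copies of a bounded random matrix $V$ and $\Pi_{t},V_{1},V_{2},\ldots$ are independent. A sum of independent compound Poisson matrices is compound Poisson, and the measures $t\cdot\mathrm{law}(V)$ add. The $r$th factorial moment of $\Pi_{t}$ is $t^{r}$, so
\begin{equation}\label{moments}
\E\tr Z^{m}=\sum_{\sigma}t^{|\sigma|}\,\E\tr V_{\sigma(1)}\cdots V_{\sigma(m)}.
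\end{equation}
Here $\sigma$ runs over all partitions of $\{1,\ldots,m\}$, the blocks are numbered $1,\ldots,|\sigma|$, and $\sigma(j)$ is the number of the block containing $j$.

\begin{lemma}\label{reduction}
Let $p\geq 3$ be real and let $\varepsilon>0$. Let $X_{1},\ldots,X_{N}$ be independent Hermitian $n\times n$ random matrices, each taking finitely many values. Suppose that they are all positive semidefinite or all centered. Then for some $d$ there is a compound Poisson $nd\times nd$ matrix $Z$, with rate $t$ and Hermitian jump $V$, such that
\[\E\tr|X_{1}+\cdots+X_{N}|^{p}\leq\E\tr|Z|^{p}+\varepsilon\]
and, for every $\varphi:\mathbb{R}\to\mathbb{R}$ with $\varphi(0)=0$,
\begin{equation}\label{intensity}
t\,\E\varphi(V)=\sum_{k}\E\varphi(X_{k})\otimes I_{d}.
\end{equation}
\end{lemma}
\begin{proof}
First consider one summand $X=\sum_{l}A_{l}\otimes e_{l}$, where the $A_{l}$ are its values and $e_{l}$ is the indicator of $\{X=A_{l}\}$. Let $P$ be the projection onto a uniformly distributed unit vector of $\mathbb{C}^{d}$, independent of $X$. Let $Z_{d}$ be compound Poisson with rate $d$ and jump $X\otimes P$. Since $\E P=I_{d}/d$, we have
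\begin{equation}\label{oneintensity}
d\,\E\varphi(X\otimes P)=\E\varphi(X)\otimes I_{d}.
\end{equation}
We can write $Z_{d}=\sum_{l}A_{l}\otimes W_{l}$, where $W_{l}$ is the sum of the projections that accompany the value $A_{l}$. As in (\ref{moments}),
\[\E\tr W_{l_{1}}\cdots W_{l_{m}}=\sum_{\sigma}c_{d}(\sigma)\prod_{B\in\sigma}\E\prod_{j\in B}e_{l_{j}},\qquad c_{d}(\sigma)=d^{|\sigma|}\,\E\tr P_{\sigma(1)}\cdots P_{\sigma(m)}.\]

Deleting a letter that occurs once, or merging two cyclically adjacent equal letters, changes neither $c_{d}(\sigma)$ nor whether $\sigma$ has a crossing. A noncrossing partition reduces in this way to the empty word, so $c_{d}(\sigma)=1$. Any other partition reduces to a word with $r\geq 2$ distinct letters and length $m'\geq 2r$, in which cyclically adjacent letters differ. The trace of this word is $d^{-1}$ times a product of $m'$ inner products, each between two independent unit vectors. Each inner product has $L^{m'}$ norm $O(d^{-1/2})$, so $c_{d}(\sigma)=O(d^{r-1-m'/2})\to 0$.

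By Lemma \ref{free}(ii), for each fixed Hermitian $Y$, the mean spectral distribution of $Y\otimes I_{d}+Z_{d}$ converges in moments to the law of $Y+h^{1/2}Xh^{1/2}$. That law has compact support, so the convergence is also weak. If $\E X=0$, or if $X,Y\geq 0$, then Lemma \ref{freepoisson} gives
\[\E\tr|Y+X|^{p}\leq\liminf_{d\to\infty}\E\tr|Y\otimes I_{d}+Z_{d}|^{p}.\]
By Fatou's lemma, this remains true when $Y$ is random and independent of $X$ and $Z_{d}$.

Now replace the summands one at a time, taking $Y$ to be the sum of the other current summands. At each step choose $d$ so that the loss is at most $\varepsilon/N$, and tensor the other summands with $I_{d}$. After $N$ steps all the summands are compound Poisson, and (\ref{intensity}) follows from (\ref{oneintensity}).
\end{proof}

The last lemma is needed only for noninteger $p$.

\begin{lemma}\label{threefour}
Let $3<p<4$. Let $Z$ be compound Poisson with rate $t$ and a jump $V\geq 0$ whose eigenvalues lie in a fixed finite set. If $\|t\E V\|_{p}\leq\lambda L$ and $t\E\tr V^{p}\leq\lambda L^{p}$, then $\E\tr Z^{p}\leq L^{p}\E\Pi_{\lambda}^{p}$.
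\end{lemma}
\begin{proof}
With $A=\lambda L$ and $B=\lambda L^{p}$, we have $\lambda^{p-1}=A^{p}/B$ and
\[L^{p}\E\Pi_{\lambda}^{p}=B\,\E(\Pi_{\lambda}+1)^{p-1}=A^{p}\,\E(\Pi_{\lambda}/\lambda)^{p}.\]
The middle expectation increases with $\lambda$. The last one decreases, because $\Pi_{\lambda}/\lambda$ is a reverse martingale along a Poisson process. So the bound increases with $A$ and with $B$. Leaving aside the trivial case $V=0$, we may thus assume that both hypotheses are equalities.

Write $\Pi=\Pi_{\lambda}$, $M_{j}=t\E V^{j}$ and $\Lambda=M_{1}/\lambda$. Define a finitely supported positive measure $\rho$ by
\[\rho\{(\ell,x)\}=tx\,\E\tr\big(1_{\{\ell\}}(\Lambda)1_{\{x\}}(V)\big).\]
Then $\int f(\ell)g(x)\,d\rho=t\E\tr(f(\Lambda)Vg(V))$. In particular, $\rho$ has no mass where $\ell=0$ or $x=0$, and
\begin{equation}\label{marginals}
\int\ell^{p-1}\,d\rho=\int x^{p-1}\,d\rho=\lambda L^{p}.
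\end{equation}

Fix $s>0$ and put
\[H(x)=\frac{1-e^{-sx}}{x},\qquad\Psi=t\E\, VH(V),\qquad\Psi_{0}=\lambda\Lambda H(\Lambda),\qquad\Delta=\Psi-\Psi_{0}.\]
Split $Z$ into $m$ independent compound Poisson matrices $Z_{j}$ of rate $t/m$. Then $\E e^{-sZ_{j}}=I-\Psi/m+O(m^{-2})$. Letting $m\to\infty$ in Lemma \ref{lieb} gives the first inequality in
\begin{equation}\label{taylor}
\E\tr e^{-sZ}\leq\tr e^{-\Psi}\leq\tr e^{-\Psi_{0}}-\tr(e^{-\Psi_{0}}\Delta)+\tfrac{1}{2}\tr\Delta^{2}.
\end{equation}
The second is Taylor's formula. Indeed, $Q=\Psi_{0}+r\Delta\geq 0$ for $0\leq r\leq 1$, so
\[\frac{d^{2}}{dr^{2}}\tr e^{-Q}=\int_{0}^{1}\tr(e^{-uQ}\Delta e^{-(1-u)Q}\Delta)\,du\leq\tr\Delta^{2}.\]

Let $V'$ be an independent copy of $V$. Expand in the spectral projections of $V$ and $V'$, and use $2H(x)H(x')\leq H(x)^{2}+H(x')^{2}$. This gives
\[\tr\Psi^{2}=t^{2}\E\tr\big(VH(V)V'H(V')\big)\leq t^{2}\E\tr\big(VH(V)^{2}V'\big)=\int\lambda\ell H(x)^{2}\,d\rho.\]
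Also $\tr\Psi_{0}\Psi=\int\lambda\ell H(\ell)H(x)\,d\rho$ and $\tr\Psi_{0}^{2}=\int\lambda\ell H(\ell)^{2}\,d\rho$. Since $e^{-\Psi_{0}}=\E e^{-s\Pi\Lambda}$, we deduce from (\ref{taylor}) that
\begin{multline}\label{laplace}
\E\tr e^{-sZ}\leq\E\tr e^{-s\Pi\Lambda}\\
+\int\Big[(H(\ell)-H(x))\,\E e^{-s\ell\Pi}+\frac{\lambda\ell}{2}(H(x)-H(\ell))^{2}\Big]\,d\rho.
\end{multline}

The two sides of (\ref{laplace}) differ by $O(s^{4})$ as $s\to 0$. To see this, note that $\Delta$ and $H(x)-H(\ell)$ are $O(s^{2})$, while $\E\tr e^{-sZ}$ and $\tr e^{-\Psi}$ both equal
\[1-s\tr M_{1}+\frac{s^{2}}{2}\tr(M_{2}+M_{1}^{2})-\frac{s^{3}}{6}\tr(M_{3}+3M_{1}M_{2}+M_{1}^{3})+O(s^{4}).\]
Each side of (\ref{laplace}) is the Laplace transform of a signed measure on $[0,\infty)$ with finite absolute moments. These two measures therefore have the same moments of orders $0,1,2,3$. For $3<p<4$ there is $c_{p}>0$ such that
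\[u^{p}=c_{p}\int_{0}^{\infty}\Big(e^{-su}-1+su-\frac{(su)^{2}}{2}+\frac{(su)^{3}}{6}\Big)\frac{ds}{s^{p+1}},\qquad u\geq 0.\]
Hence (\ref{laplace}) remains true when its right side is expanded into exponentials and each $e^{-su}$ is replaced by $u^{p}$. Since $\tr\Lambda^{p}=L^{p}$, the result is
\begin{equation}\label{final}
\E\tr Z^{p}\leq L^{p}\E\Pi^{p}+\int\ell^{p-1}\big(J(x/\ell)-J(1)\big)\,d\rho,
\end{equation}
where
\begin{align*}
J(x)&=x^{p-1}+\lambda(2^{p-1}-1)x^{p-2}+\E\big[w_{x}(\Pi)-\Pi w_{x}(1)\big],\\
w_{x}(u)&=\frac{(u+x)^{p}-u^{p}-x^{p}}{x}.
\end{align*}

As $w_{x}(0)=0$, every integer $m\geq 0$ satisfies
\[w_{x}(m)-mw_{x}(1)=\int_{0}^{\infty}\big[(m-u)_{+}-m(1-u)_{+}\big]w_{x}''(u)\,du,\]
and the bracket is nonnegative. Moreover,
\[w_{x}''(u)=p(p-1)(p-2)\int_{0}^{1}(u+rx)^{p-3}\,dr\]
is increasing and concave in $x$. So each of the three terms of $J(x)$ is a concave function of $x^{p-1}$. By (\ref{marginals}) and Jensen's inequality for the measure $\ell^{p-1}d\rho$, the integral in (\ref{final}) is at most $0$.
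\end{proof}

\begin{proof}[Proof of Theorem \ref{bernoulli}]
The case $p=1$ is immediate. For $p\geq 2$, Lemma \ref{word} with $q=1$ gives
\[|\E\tr X_{k_{1}}\cdots X_{k_{p}}|\leq\E f_{k_{1}}\cdots f_{k_{p}}\]
for all $k_{1},\ldots,k_{p}$. Summing over the indices proves the inequality. The matrices $f_{k}I$ satisfy the hypotheses and attain the bound.
\end{proof}

\begin{proof}[Proof of Theorems \ref{positive} and \ref{centered}]
Approximate each $X_{k}$ in $L^{p}$ by its conditional expectations on finite subalgebras of the $\sigma$-algebra that it generates. This preserves independence, positivity and the mean, and it does not increase $\E X_{k}^{2}$ or $\E\tr|X_{k}|^{p}$. So we may assume that each $X_{k}$ takes finitely many values.

Let $\varepsilon>0$ and take $Z,t,V$ from Lemma \ref{reduction}. Put $q=1$ for Theorem \ref{positive} and $q=2$ for Theorem \ref{centered}. By (\ref{intensity}), the eigenvalues of $V$ lie in a fixed finite set, $V\geq 0$ in the first case, and $\E V=0$ in the second. Because the trace is normalized, (\ref{intensity}) also gives
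\[\big\|\E|V|^{q}\big\|_{p/q}\leq\frac{\lambda}{t}L^{q},\qquad\E\tr|V|^{p}\leq\frac{\lambda}{t}L^{p}.\]

If $3<p<4$, then Lemma \ref{threefour} gives $\E\tr Z^{p}\leq L^{p}\E\Pi_{\lambda}^{p}$. If $p$ is an integer, use (\ref{moments}). When $q=2$, the partitions with a singleton contribute $0$. By Lemma \ref{word},
\[\E\tr Z^{p}\leq L^{p}\sum_{\sigma}\lambda^{|\sigma|},\]
where $\sigma$ runs over the partitions of $\{1,\ldots,p\}$ whose blocks all have at least $q$ elements. Every cumulant of $\Pi_{\lambda}$ equals $\lambda$, so this sum is $\E\Pi_{\lambda}^{p}$ for $q=1$ and $\E(\Pi_{\lambda}-\lambda)^{p}$ for $q=2$. Letting $\varepsilon\to 0$ proves the upper bounds.

For sharpness, let $N>\lambda$ and let $\delta_{1},\ldots,\delta_{N}$ be independent Bernoulli variables with mean $\lambda/N$. The matrices $L\delta_{k}I$ satisfy the hypotheses of Theorem \ref{positive}, and the matrices $L(\delta_{k}-\lambda/N)I$ satisfy those of Theorem \ref{centered}. As $N\to\infty$, the sum $\sum_{k}\delta_{k}$ converges in distribution to $\Pi_{\lambda}$. By Fatou's lemma, neither bound can be lowered.
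\end{proof}

\end{document}
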